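# Off-Policy Evaluation and Learning from Adaptively Logged Bandit Feedback: Optimal Rates via Stopped Surrogate Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the true logging policy by a fitted surrogate is known to reduce the error of inverse propensity scoring. The theory behind this assumes one fixed logging policy, whereas deployed systems retrain on their own logs and often act deterministically. We determine the minimax rates of off-policy evaluation and learning for such logs, with no reward model, exploration floor, or convergence assumption. The rates are attained by a stopped surrogate estimator, which counts a logged action only until its cumulative propensity reaches a budget. Let $C$ bound the second moment of the importance weights relative to the time-averaged logging policy. With $n$ rounds and $2^d$ target policies, the rate is $(Cd/n)^{1/2}$ for nonadaptive logs. We prove that it is $(Cd/n)^{1/3}$ for adaptive logs, and we find the transition between the two rates up to universal constants. The lower bound holds even when the logging algorithm is deterministic and known to the analyst. Up to a logarithm, the $n^{-1/3}$ barrier persists when every deployed policy has only two parameters. We also obtain the minimax rate under an arbitrary bound on the tail of the weights, and show how to extract exact on-policy samples from an adaptive log.

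# 1 Introduction

Recommendation and advertising systems are updated continually. Each version is trained on feedback gathered by its predecessors, so a month of logs may come from hundreds of dependent policies. Many of these policies never take certain actions in certain contexts, although together they may cover all of them. We ask how accurately such a log can evaluate a new policy or select a good one.

For one fixed logging policy, Xie et al. [25] showed that Inverse Propensity Scoring (IPS) improves when the true propensities are replaced by a maximum likelihood surrogate. Later work studied this effect in high dimension [21] and in sequential problems [28]. When the policy changes over time, the fitted surrogate aims at the average of the deployed policies. If the deployments are fixed in advance, dividing by this average is valid and can be arbitrarily better than IPS [2, 12, 22]. If they are adaptive, the average depends on the rewards that it is used to weight. Existing model-free guarantees avoid this difficulty by relying on the individual rounds' propensities, or by assuming that the logging policy stabilizes.

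In this paper, we settle the minimax rates without either device. We introduce Stopped Surrogate Propensity Scoring (SSPS), which is valid under every adaptive logger, and we prove matching lower bounds. When the importance weights relative to the average policy are bounded, adaptivity does not change the rate. When only their second moment is bounded, which is the usual measure of coverage, the sample size needed for accuracy $\varepsilon$ grows from order $\varepsilon^{-2}$ to order $\varepsilon^{-3}$. No fitted surrogate, doubly robust correction, or knowledge of the logging algorithm removes this loss. To our knowledge, both the guarantee for SSPS and the cube-root law are new.

# 2 Off-Policy Evaluation and Learning from Adaptively Logged Bandit Feedback

This section describes the data and reviews the two existing ways of weighting it.

## 2.1 Inverse Propensity Scoring

The action set is finite. In round $t=1,\dots,n$, a *logger* chooses a policy $\mu_t$ using the past and private randomness. A fresh context $x_t\sim\lambda$ then arrives, an action $a_t\sim\mu_t(\cdot\,|\,x_t)$ is taken, and a reward $r_t\sim D(\cdot\,|\,x_t,a_t)$ in $[0,1]$ is observed. The log consists of the triples $(x_t,a_t,r_t)$ and the checkpoints $\mu_t$. The reward law $D$ is arbitrary, with mean $\bar r(x,a)$. The value of a policy is

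$$V(\pi)=\mathbb E_{x\sim\lambda}\sum_a\pi(a\,|\,x)\,\bar r(x,a).$$

IPS weights round $t$ by $\pi(a_t\,|\,x_t)/\mu_t(a_t\,|\,x_t)$. Its refinements for adaptive data include variance-stabilizing weights [3, 9, 26], confidence sequences [23], pessimistic learning [11], and inference under decaying exploration [24]. If all propensities in round $t$ are at least $g_t$, Zhan et al. [27] obtain nearly minimax regret with effective sample size $\sum_t g_t$. These guarantees involve the inverse propensities of individual rounds. They give no consistent estimate when every $\mu_t$ is deterministic and disagrees with $\pi$ on a fixed fraction of the contexts.

## 2.2 Pooled Surrogate Policy

Define the *exposure* and the *pooled policy* by

$$\Lambda_t(x,a)=\sum_{i\le t}\mu_i(a\,|\,x),\qquad \bar\mu=\Lambda_n/n.$$

For a candidate surrogate $\nu$, the conditional expectations of the terms $\log\nu(a_t\,|\,x_t)$ sum to $n\,\mathbb E_x\sum_a\bar\mu\log\nu$. Thus $\bar\mu$ is the target of the maximum likelihood step in [25], and the corresponding estimator is

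$$\widehat V_{\rm pool}(\pi)=\sum_{t=1}^n\frac{\pi(a_t\,|\,x_t)}{\Lambda_n(x_t,a_t)}\,r_t. \tag{2.1}$$

In Monte Carlo, this is adaptive multiple importance sampling [6]. Consistency has been proved for a modified scheme [16], and a related doubly robust estimator has been analyzed when the logging policies converge [13]. In general (2.1) is inconsistent, as we show in §4.

Adaptive sampling is known to bias sample means [17], and the bias can be bounded by the information used in selection [20]. In linear regression, adaptivity forces wider confidence intervals [14]. These results do not identify the rate for model-free policy evaluation.

# 3 Error Reduction via Stopped Surrogate Policy

The weight in (2.1) depends on checkpoints created after round $t$. We remove this dependence by fixing a budget $s(x,a)\ge0$ and discarding all exposure beyond it. The retained fraction of round $t$ is

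$$\alpha_t^s(x,a)=\frac{\min\{\Lambda_t,s\}-\min\{\Lambda_{t-1},s\}}{\mu_t}\in[0,1],$$

where all functions are evaluated at $(x,a)$ and $0/0=0$. The retained exposures telescope:

$$\sum_{t=1}^n\mu_t\alpha_t^s=\min\{\Lambda_n,s\}. \tag{3.1}$$

Wherever the budget is met, $s/n$ can therefore serve as a surrogate logging policy. Our main choice is $s=N\pi$ for a number $N>0$, which gives the SSPS estimator

$$\widehat V_N(\pi)=\frac1N\sum_{t=1}^n\alpha_t^{N\pi}(x_t,a_t)\,r_t. \tag{3.2}$$

Without contexts and with a deterministic logger, this amounts to using the first pulls of each arm, a familiar device that also underlies the queue method [15]. Formula (3.2) applies even if no context ever repeats.

## 3.1 Theoretical Analysis

Throughout, $c$ denotes a positive universal constant, and $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

**Definition 3.1** (Coverage)**.** With $x\sim\lambda$, $a\sim\pi(\cdot\,|\,x)$, and the log held fixed, let

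$$F_\pi(u)=\mathbb P_{x,a}\big(\Lambda_n(x,a)<u\,\pi(a\,|\,x)\big),\qquad C_\pi=\mathbb E_{x,a}\Big[\frac{\pi(a\,|\,x)}{\bar\mu(a\,|\,x)}\Big].$$

We call $F_\pi$ the coverage profile. Such tail functions are used for fixed proposals in [4, 5]. The coefficient $C_\pi$ is the second moment of $\pi/\bar\mu$ under $\bar\mu$. By Markov's inequality,

$$F_\pi(u)\le uC_\pi/n. \tag{3.3}$$

For a finite class $\Pi$ and $\delta\in(0,1)$, put $\ell=\log(4|\Pi|\log_2(2n)/\delta)$ and

$$V_-(\pi)=\max\Big\{0,\ \max_N\big[\widehat V_N(\pi)-3\sqrt{\ell/N}\big]\Big\},$$

where $N$ ranges over the powers of two in $[\ell,n]$. Let $1-V_+(\pi)$ be the same quantity computed from the rewards $1-r_t$.

**Theorem 3.2** (Error Bound for Every Logger)**.** With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies $V_-(\pi)\le V(\pi)\le V_+(\pi)$, and both endpoints are within

$$\inf_{0<u\le n}\Big\{F_\pi(u)+9\sqrt{\ell/u}\Big\} \tag{3.4}$$

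of $V(\pi)$. On the same event, if $\widehat\pi$ maximizes $V_-$, then $V(\pi)-V(\widehat\pi)$ is at most (3.4) for every $\pi\in\Pi$.

*Proof.* The proof is in §A. □

The bound involves only the realized coverage of the comparator $\pi$. Under exploration floors $g_t$, the profile vanishes at $u=\sum_t g_t$. We thus recover the effective sample size of [27] without knowing the floors.

We next show that (3.4) is optimal, even for an analyst who is told much more.

**Definition 3.3** (Minimax Risks)**.** A *problem* specifies $\lambda$, the actions, $\Pi$, and the logger. Its risks are

$$R_{\rm eval}=\inf_{\widehat V}\sup_D\mathbb E\max_{\pi\in\Pi}|\widehat V(\pi)-V(\pi)|,\qquad R_{\rm learn}=\inf_{\widehat\pi\in\Pi}\sup_D\mathbb E\Big[\max_{\pi\in\Pi}V(\pi)-V(\widehat\pi)\Big].$$

The procedures may be randomized and may depend on the entire problem, including the logger's code.

Maximizing the estimated values shows that $R_{\rm learn}\le2R_{\rm eval}$. Below, $d\ge1$ is an integer, and conditions on a logger must hold for every log it can produce.

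**Theorem 3.4** (Minimax Rate for Every Profile)**.** Let $n\ge2d$ be even and let $F:(0,n/2]\to[0,1]$. Over problems with $|\Pi|\le2^d$ and $F_\pi\le F$ on $(0,n/2]$ for all $\pi\in\Pi$,

$$\sup R_{\rm eval}\asymp\sup R_{\rm learn}\asymp\varepsilon(F):=\min\Big\{1,\inf_{0<u\le n/2}\big[F(u)+\sqrt{d/u}\big]\Big\}.$$

*Proof.* The proof is in §B. □

For $C\ge2$, $p\ge1$, and $n\ge Cd$, the tail $F(u)=\min\{1,(Cu/n)^p\}$ gives the rate $(Cd/n)^{p/(2p+1)}$. So no polynomial tail bound guarantees the root-$n$ rate. To see how this loss sets in, we measure how much the exposure can vary.

**Definition 3.5** (Adaptivity)**.** A logger has adaptivity at most $m$ if there is a fixed family $\mathcal S$ of at most $e^m$ budgets such that $s\le\Lambda_n\le16s$ always holds for some $s\in\mathcal S$. The value $m=\infty$ imposes no restriction.

Nonadaptive loggers have $m=0$. A logger that makes $B$ deployments on a fixed calendar, each from a class of $e^{m_0}$ policies, has adaptivity at most $Bm_0$.

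**Theorem 3.6** (Cube-Root Law)**.** Let $C\ge4$, let $n\ge200Cd$ be even, and let $m\in[0,\infty]$. Over problems with $|\Pi|\le2^d$, adaptivity at most $m$, and $C_\pi\le C$ for all $\pi\in\Pi$,

$$\sup R_{\rm eval}\asymp\sup R_{\rm learn}\asymp\min\bigg\{\sqrt{\frac{C(d+m)}n},\ \Big(\frac{Cd}n\Big)^{1/3}\bigg\}. \tag{3.5}$$

*Proof.* The proof is in §B. □

The first term is attained by a surrogate close to the pooled policy, in the spirit of [25]. That choice is minimax up to $m\asymp d^{2/3}(n/C)^{1/3}$, and beyond this point SSPS is minimax.

The lower bounds use two actions and deterministic loggers. For $d=1$, one of the two policies has a known value, so they also apply to evaluating a single policy. The next theorem shows that a low-dimensional logging model does not restore the root-$n$ rate.

**Theorem 3.7** (Two-Parameter Logging Policies)**.** Let $\lambda$ be uniform on $[0,1]$, and let $\Pi$ contain only the policy that always takes action 1. For all sufficiently large $n$, there is a deterministic logger that in each round takes action 1 on an interval and action 0 elsewhere, always has $C_\pi\le6$, and satisfies

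$$R_{\rm eval}\ge c\,n^{-1/3}/\log n.$$

*Proof.* The proof is in §D. □

Definition 3.3 requires the learned policy to lie in $\Pi$. This requirement can be dropped when the logger's code is withheld.

**Proposition 3.8** (Unrestricted Outputs)**.** Suppose that the learner receives $\lambda$, $\Pi$, and the log, and that the worst case is taken over both $D$ and the loggers allowed in Theorem 3.4. Then the lower bound $c\,\varepsilon(F)$ also holds for learners that may output any policy.

*Proof.* The proof is in §B. □

Finally, we pass to infinite classes using the soft local times of Popov and Teixeira [18]. Draw independent standard exponential variables $\xi_t$, independently of the log, and set

$$G_t=\sum_{i\le t}\xi_i\mu_i,\qquad h_t=G_t(x_t,a_t).$$

The heights $h_t$ can be computed without knowing $\lambda$ or $D$.

**Theorem 3.9** (Exact On-Policy Samples)**.** For every logger, the following hold.

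(i) Fix $\pi$ and $N$. On an extension of the probability space, there is a sample of $\mathrm{Poisson}(N)$ many independent on-policy triples that, on the event $G_n\ge N\pi$, coincides with the logged triples satisfying $h_t\le N\pi(a_t\,|\,x_t)$.

(ii) Let $\Pi$ be a countable class of deterministic two-action policies with VC dimension at most $d$, and let $N\ge1$. If $\widehat\pi$ maximizes $\sum_t r_t\mathbb 1\{a_t=\pi(x_t),\,h_t\le N\}$ over $\Pi$, then for every $\pi\in\Pi$,

$$V(\pi)-\mathbb EV(\widehat\pi)\le\mathbb EF_\pi(2N)+c\sqrt{d/N}.$$

*Proof.* The proof is in §C. □

## 3.2 Practical Considerations

SSPS needs one extra number per record, the cumulative propensity $\Lambda_t(x_t,a_t)$. It is obtained by running the earlier checkpoints on the current context. The procedure of Theorem 3.2 needs no other information about the logger and has no tuning parameter besides $\delta$.

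Our optimality statements concern the worst logger with a given coverage. On a benign log, such as one from a fixed policy with heavy-tailed weights, an IPS interval can be shorter. One can intersect the two intervals, at the cost of adding their failure probabilities.

# 4 Examples

We compare the three estimators analytically. In both examples, contexts are uniform on $[0,1]$, rewards are fair coins, $n$ is even, and the target always takes action 1.

**Alternating deployments.** In odd rounds, action 1 has probability $1-\eta$ on the left half and $\eta$ on the right half. In even rounds the roles are reversed. IPS has mean squared error at least $1/(4n\eta)$. Since $F_\pi(n/2)=0$, Lemma A.1 shows that $\widehat V_{n/2}$ has mean squared error at most $2/n$. The gain from the surrogate is therefore unbounded as $\eta\to0$.

**Returning users.** The logger randomizes uniformly, except that in the second half it takes action 1 at every context where action 1 earned reward 1 in the first half. At those contexts $\bar\mu(1\,|\,x)=3/4$, and elsewhere it equals $1/2$. Hence $\widehat V_{\rm pool}$ converges to $1/6+1/4=5/12$, while the true value is $1/2$. SSPS again has mean squared error at most $2/n$.

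# 5 Conclusion

A surrogate policy remains valid for adaptive logs once exposure beyond its budget is discarded, and this rule attains the minimax rate for every coverage profile. Under a second-moment condition, adaptivity changes that rate from a square root to a cube root. Our upper bounds require independent contexts, a stationary reward law, and access to the checkpoints.

# A Proof of Theorem 3.2

Let $\mathbb E_t$ denote expectation given the past and $\mu_t$. The proof rests on the following lemma.

**Lemma A.1.** Fix $\pi$ and $N$, and let $V_N=\mathbb E_x\sum_a\min\{\pi,\Lambda_n/N\}\,\bar r$. Then

$$V(\pi)-F_\pi(N)\le V_N\le V(\pi),\qquad \mathbb E(\widehat V_N-V_N)^2\le1/N.$$

Moreover, for every $z>0$,

$$\mathbb P\Big(|\widehat V_N-V_N|>\sqrt{2z/N}+2z/(3N)\Big)\le2e^{-z}. \tag{A.1}$$

*Proof.* The difference $V(\pi)-V_N=\mathbb E_x\sum_a(\pi-\Lambda_n/N)_+\bar r$ lies in $[0,F_\pi(N)]$.

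Put $y_t=\alpha_t^{N\pi}(x_t,a_t)r_t\in[0,1]$. The function $\alpha_t^{N\pi}$ is determined before $x_t$ arrives, so (3.1) gives

$$\sum_t\mathbb E_ty_t=NV_N,\qquad\sum_t\mathbb E_ty_t^2\le NV_N\le N.$$

Thus $N(\widehat V_N-V_N)$ is a sum of martingale differences bounded by 1, with predictable variation at most $N$. This gives the second-moment bound, and (A.1) is Freedman's inequality [7]. □

*Proof of Theorem 3.2.* Apply (A.1) with $z=\ell$ to each $\pi$, each $N$ in the grid, and both $r_t$ and $1-r_t$. With probability at least $1-\delta$, all deviations are at most $3\sqrt{\ell/N}$. Then, for every grid value $N$,

$$0\le V(\pi)-V_-(\pi)\le F_\pi(N)+6\sqrt{\ell/N}.$$

For $2\ell\le u\le n$, choose $N\in(u/2,u]$. For $u<2\ell$, the expression in (3.4) exceeds 1 and there is nothing to prove. The argument for $V_+$ is identical. Finally, $V(\widehat\pi)\ge V_-(\widehat\pi)\ge V_-(\pi)$. □

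# B Proofs of Theorems 3.4 and 3.6 and Proposition 3.8

It suffices to bound $R_{\rm eval}$ from above and $R_{\rm learn}$ from below.

## B.1 Upper Bounds

Take a union bound in (A.1) and integrate the tail. For $N\ge d$ this gives

$$\mathbb E\max_{\pi\in\Pi}|\widehat V_N(\pi)-V(\pi)|\le\mathbb E\max_{\pi\in\Pi}F_\pi(N)+c\sqrt{d/N}.$$

Optimizing $N$, or using a constant estimate when $\varepsilon(F)=1$, proves the upper bound in Theorem 3.4. By (3.3), the choice $N=d^{1/3}(n/C)^{2/3}$ gives the second term in (3.5).

For the first term, we combine stopping with the smoothed weights of [8].

**Lemma B.1.** Under the conditions of Theorem 3.6, $R_{\rm eval}\lesssim\sqrt{C(d+m)/n}$.

*Proof.* Fix $\gamma>0$, $\pi\in\Pi$, and $s\in\mathcal S$. With functions evaluated at $(x_t,a_t)$, define

$$y_t=\frac{\gamma\pi}{s+\gamma\pi}\,\alpha_t^sr_t,\qquad\widehat V_s(\pi)=\frac1\gamma\sum_ty_t.$$

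If $s=0$, then $y_t=0$. Otherwise $1-y_t\ge s/(s+\gamma\pi)>0$. The inequalities $e^y\le1+y/(1-y)$ and $e^{-y}\le1-y(1-y)$ for $0\le y<1$ then give

$$e^{y_t}\le1+\frac{\gamma\pi}s\alpha_t^sr_t,\qquad e^{-y_t}\le1-\frac{\gamma\pi s}{(s+\gamma\pi)^2}\alpha_t^sr_t.$$

Taking conditional expectations, using $1+z\le e^z$, and summing by (3.1), we obtain

$$\mathbb Ee^{\gamma(\widehat V_s-V)}\le1,\qquad\mathbb Ee^{\gamma(V_s'-\widehat V_s)}\le1,\qquad\text{where }V_s'=\mathbb E_x\sum_a\frac{s\min\{\Lambda_n,s\}}{(s+\gamma\pi)^2}\pi\bar r.$$

By Jensen's inequality, the expected maximum of $\widehat V_s-V$ and $V_s'-\widehat V_s$ over all $(\pi,s)$ is at most $(d+m+1)/\gamma$.

Select $s$ with $s\le\Lambda_n\le16s$. Since $(1+z)^{-2}\ge1-2z$ for $z\ge0$,

$$V-V_s'\le2\gamma\,\mathbb E_x\sum_a\pi^2/s\le32\gamma C/n.$$

The choice $\gamma=\sqrt{n(d+m)/C}$ finishes the proof. □

## B.2 Lower Bounds

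We begin with the standard nonadaptive bound.

**Lemma B.2.** Let $\lambda$ be uniform on $[d]$ and let $\Pi=\{0,1\}^d$. If the logger takes action 1 for $N_0\ge d$ rounds and action 0 afterward, every learner has worst-case regret at least $c\sqrt{d/N_0}$.

*Proof.* Let action 0 pay $1/2$. At context $i$, let action 1 pay a Bernoulli reward with mean $1/2+\sigma_ih$, where the $\sigma_i$ are independent random signs and $h=\sqrt{d/N_0}/8$. For $0\le q\le1/2$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+q}2)\,\big\|\,\mathrm{Ber}(\tfrac{1-q}2)\big)\le3q^2. \tag{B.1}$$

Laws of the log that differ in one sign thus have divergence at most $12N_0h^2/d=3/16$. By Pinsker's inequality, each sign is guessed incorrectly with probability at least $1/4$. Each error costs $h/d$. □

The adaptive construction monitors exponentially many segments of the context space. It stops sampling the first segment that shows a long run of successes. A true effect produces such a run, but chance also produces one with constant probability. Once the segment is no longer sampled, the two explanations cannot be reliably separated. The second-moment calculation is of the kind used in combinatorial testing [1].

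Let $k\ge1$ be an integer and $J=2^k$. Let $S_1,\dots,S_J$ be subsets of a region $B$, each of $\lambda$-mass $p$, and put $N=k/(4p)$. We say that $S_j$ *fires* at round $t\in[N,16N]$ if $t$ is the $k$th round with context in $S_j$, and all $k$ of those rounds had action 1 and reward 1.

Under $D_0$, action 1 pays a fair coin on $B$. The law $D_j$ agrees with $D_0$, except that action 1 always pays 1 on $S_j$.

**Lemma B.3.** Suppose that $16N\le n$ and

$$\frac1{J^2}\sum_{j\ne l}\exp\big(16N\lambda(S_j\cap S_l)\big)\le\kappa. \tag{B.2}$$

Suppose that the logger takes action 1 on $B$ until a set fires or round $16N$ has passed. Suppose also that it never again takes action 1 on the first set to fire, with ties broken by index. Let $P_j$ be the law of the log under $D_j$, and let $\bar P=J^{-1}\sum_{j\ge1}P_j$. Then

$$\int\min\{\mathrm dP_0,\mathrm d\bar P\}\ge\frac1{4(1+\kappa)}.$$

*Proof.* If $S_j$ fires first, the whole log contains exactly $k$ rewards of action 1 from $S_j$, all equal to 1. On this event $\mathrm dP_j/\mathrm dP_0=2^k=J$, and hence $\mathrm d\bar P\ge\mathrm dP_0$. It remains to bound the probability under $P_0$ that some set fires.

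For this purpose we may let action 1 continue on $B$ through round $16N$, since nothing changes before the first firing. Let $Z$ be the number of sets that then fire.

Let $\tau_j$ be the time of the $k$th visit to $S_j$ in an infinite sequence of contexts. Markov's inequality, applied to the number of visits and to $\tau_j$ respectively, gives

$$\mathbb P(\tau_j<N)\le Np/k=1/4,\qquad\mathbb P(\tau_j>16N)\le k/(16Np)=1/4.$$

The $k$ rewards are independent fair coins, so $1/2\le\mathbb EZ\le1$.

If both $S_j$ and $S_l$ fire, then at least $2k-O$ coins determined by the contexts equal 1, where $O$ counts the visits to $S_j\cap S_l$ up to round $16N$. This has probability at most

$$4^{-k}\,\mathbb E2^O\le4^{-k}\exp\big(16N\lambda(S_j\cap S_l)\big).$$

Therefore $\mathbb EZ^2\le1+\kappa$, and $\mathbb P(Z\ge1)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(4+4\kappa)$. □

**Lemma B.4.** Let $n$ be even, let $k\ge1$ be an integer, let $0<q\le1/k$, and suppose that $N:=dk/(4q)\le n/32$. There is a problem with $|\Pi|=2^d$ and $R_{\rm learn}\ge cq$. Its logger has adaptivity at most $2dk$, and every $\pi\in\Pi$ satisfies

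$$F_\pi(u)\le q\,\mathbb 1\{u>N\}\quad(u\le n/2),\qquad C_\pi\le2+qn/N.$$

*Proof.* A context consists of a uniform block index $i\in[d]$ and $J=2^k$ independent $\mathrm{Ber}(q)$ bits. Let $S_{i,j}$ be the part of block $i$ in which bit $j$ equals 1. These sets have mass $q/d$, and two sets in the same block intersect in mass $q^2/d$. Since $16Nq^2/d=4kq\le4$, condition (B.2) holds with $\kappa=e^4$. Let $\Pi$ consist of the deterministic policies that are constant on blocks.

In the first $n/2$ rounds, the logger takes action 1, except that within each block it switches to action 0 on the first set that fires. In the last $n/2$ rounds it takes action 0.

The exposure of action 0 lies in $[n/2,n]$. The exposure of action 1 lies in $[N,16N]$ on the switched sets, whose total mass is at most $q$, and equals $n/2$ elsewhere. This proves the coverage bounds. There are at most $(2^k+1)^d\le e^{2dk}$ choices of switched sets, which proves the adaptivity bound.

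Let action 0 pay $1/2+q/4$. Independently in each block, use $D_0$ with probability $1/2$ and a uniformly chosen $D_j$ otherwise. The mean reward of action 1 over the block is then $1/2$ or $1/2+q/2$, so a wrong choice in that block costs $q/(4d)$.

Condition on the reward laws of the other blocks. By Lemma B.3, the choice is wrong with probability at least $1/(8+8e^4)$. Summing over the blocks proves the claim. □

*Lower bound in Theorem 3.4.* Write $\varepsilon=\varepsilon(F)$. If $\varepsilon^2<200d/n$, apply Lemma B.2 with $N_0=n/2$. The profiles of that logger vanish on $(0,n/2]$.

Otherwise, apply Lemma B.4 with $k=\lceil4/\varepsilon\rceil$ and $q=1/k\in[\varepsilon/5,\varepsilon/4]$. Then $N=dk^2/4$ satisfies

$$4d/\varepsilon^2\le N\le25d/(4\varepsilon^2)\le n/32.$$

For $N<u\le n/2$, the definition of $\varepsilon$ gives $F(u)\ge\varepsilon-\sqrt{d/u}\ge\varepsilon/2\ge q$. The problem is therefore admissible, and $R_{\rm learn}\ge c\varepsilon$. □

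*Lower bound in Theorem 3.6.* If $m<2d$, apply Lemma B.2 with $N_0=\lceil n/C\rceil\le n/2$. That logger is nonadaptive and has $C_\pi\le C$.

If $m\ge2d$, set

$$k=\Big\lfloor\min\Big\{\frac m{2d},\Big(\frac n{Cd}\Big)^{1/3}\Big\}\Big\rfloor\ge1,\qquad q=\sqrt{\frac{Cdk}{8n}}.$$

Then $kq\le1$ and $q\le200^{-1/3}/\sqrt8\le1/16$. Also $qn/N=C/2$, so $N\le qn/2\le n/32$. Lemma B.4 gives adaptivity at most $m$, coverage $C_\pi\le2+C/2\le C$, and

$$R_{\rm learn}\ge cq\gtrsim\min\big\{\sqrt{Cm/n},\,(Cd/n)^{1/3}\big\}.\qquad\square$$

## B.3 Proof of Proposition 3.8

If $\varepsilon^2<200d/n$, Lemma B.2 applies as before. Otherwise, put $N=\lceil4d/\varepsilon^2\rceil\le n/2$ and $q=\varepsilon/8$. We use randomly labeled contexts, in the manner of Robins and Ritov [19].

Let $\lambda$ be uniform on $[d]\times[M]$, where $M$ will tend to infinity, and let $\Pi$ consist of the deterministic policies that are constant on blocks. Draw independent labels $b(x)\sim\mathrm{Ber}(q)$ and random signs $\sigma_i$. Action 0 pays $1/2$. In block $i$, action 1 pays $(1+\sigma_i)/2$ if $b(x)=1$, and a fair coin otherwise.

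The logger takes action 1 for $N$ rounds. It then forms $b'$ from $b$ by redrawing the labels of the contexts seen so far. Through round $n/2$ it takes action 1 exactly where $b'=0$, or everywhere if $\lambda(b'=1)>2q$. It takes action 0 afterward. Its profiles are at most $2q\,\mathbb 1\{u>N\}\le F(u)$ on $(0,n/2]$.

With probability tending to one, no context repeats and $\lambda(b'=1)\le2q$. Up to vanishing total variation, the log then has the following law.

- The contexts, the labels $b'$, and the signs are independent.
- Given these, the first $N$ rewards are independent, with law $\mathrm{Ber}((1+q\sigma_i)/2)$ in block $i$.
- The later rewards do not depend on the signs.

By (B.1), for every value of $b'$, flipping one sign gives divergence at most $3Nq^2/d\le15/64$. Every randomized guess of $\sigma_i$ thus errs with probability at least $1/4$.

The regret of an arbitrary policy $\widehat\pi$ is

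$$\frac12\,\mathbb E_x\Big[b(x)\,\big|\widehat\pi(1\,|\,x)-\mathbb 1\{\sigma_{i(x)}=1\}\big|\Big],$$

where $i(x)$ is the block of $x$. Replacing $b$ by $b'$ changes this by at most $N/(dM)$. The average regret is therefore at least $q/8-o(1)$, and a sufficiently large $M$ proves the claim. □

# C Proof of Theorem 3.9

Let $Q$ be the measure on triples $z=(x,a,r)$ formed from $\lambda$, counting measure on the actions, and $D$. Every policy is a probability density with respect to $Q$. Let $\mathcal P$ be a Poisson process of points $(z,h)$, with $h>0$ and intensity $Q\otimes\mathrm dh$. Following [18], we generate the log and the variables $\xi_t$ from $\mathcal P$.

Suppose that, given the past and $\mu_t$, the unused points form a Poisson process on $\{h>G_{t-1}\}$. On $\{\mu_t>0\}$, the map

$$(z,h)\mapsto\big(z,(h-G_{t-1})/\mu_t\big)$$

produces a Poisson process with intensity $\mu_tQ\otimes\mathrm dh$. Let $(z_t,\xi_t)$ be its lowest point. Then $z_t\sim\mu_tQ$, and $\xi_t$ is an independent standard exponential. By the strong Markov property, the remaining points are conditionally Poisson on $\{h>G_t\}$.

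By induction, the log and the $\xi_t$ have the prescribed joint law. The pairs $(z_t,h_t)$ are exactly the points of $\mathcal P$ with $h\le G_n$.

**Part (i).** The points of $\mathcal P$ with $h\le N\pi$ project to a Poisson process with intensity $N\pi Q$. All of them are logged when $G_n\ge N\pi$.

**Part (ii).** Let $V^\circ(\pi)$ be $N^{-1}$ times the sum of $r\,\mathbb 1\{a=\pi(x),h\le N\}$ over all of $\mathcal P$. Let $\widetilde V(\pi)\le V^\circ(\pi)$ be the same expression over the logged points. Since $\widehat\pi$ maximizes $\widetilde V$,

$$V(\pi)-V(\widehat\pi)\le2\sup_\Pi|V^\circ-V|+V^\circ(\pi)-\widetilde V(\pi).$$

There are $T\sim\mathrm{Poisson}(2N)$ points with $h\le N$, and given $T$ they are independent with law $Q/2$. Symmetrization, contraction, and the standard VC bound on Rademacher sums give

$$\mathbb E\sup_\Pi|V^\circ-V|\le\frac{c\,\mathbb E\sqrt{dT}}N+\mathbb E\Big|\frac T{2N}-1\Big|\lesssim\sqrt{d/N}.$$

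Because the unused points are conditionally Poisson,

$$\mathbb E\big[V^\circ(\pi)-\widetilde V(\pi)\big]\le\mathbb E\,\lambda\{x:G_n(x,\pi(x))<N\}.$$

Given the log, $G_n(x,a)$ has mean $\Lambda_n(x,a)$ and variance at most $\Lambda_n(x,a)$. Wherever $\Lambda_n\ge2N$, Chebyshev's inequality gives $\mathbb P(G_n<N)\le2/N$. The last display is thus at most $\mathbb EF_\pi(2N)+2/N$. □

# D Application to Two-Parameter Logging Policies

We prove Theorem 3.7 by applying Lemma B.3 to random Cantor sets of dimension $1/2$. This is the critical dimension for the intersection of two such sets (cf. [10]). It also allows their complements to be covered cheaply, one interval at a time.

Let $L$ be the least positive integer with $8^LL^6\ge n$. For large $n$, we have $L\asymp\log n$ and $2^LL^2\asymp n^{1/3}$. Put

$$w=\frac1{16(L+1)^2},\qquad b=54L,\qquad k=2^L.$$

**The sets.** Start from $[0,w]$. In each of $L$ steps, divide every retained interval into four equal parts and retain two of them uniformly at random. Finally, divide each of the $2^L$ retained intervals into $b$ equal cells and retain one cell uniformly at random. All choices are independent. The resulting set $S$ has mass $p$, where

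$$p=\frac{w2^{-L}}b\asymp\frac{n^{-1/3}}{\log n},\qquad N=\frac k{4p}=\frac{b4^L}{4w}\lesssim n^{2/3}.$$

**The intersections.** Each cell has length $1/(4N)$. If two independent copies $S$ and $S'$ share $Y$ cells, then $16N\lambda(S\cap S')=4Y$.

A shared interval has 0, 1, or 2 shared children with probabilities $1/6$, $4/6$, and $1/6$. Hence $\mathbb Ee^{4Y}$ is the $L$th iterate of

$$f(y)=\frac{1+4y+y^2}6=y+\frac{(y-1)^2}6,$$

started at $1+(e^4-1)/b\le1+1/L$. While $y\le1+2/L$, each step adds at most $2/(3L^2)$. By induction, $\mathbb Ee^{4Y}\le1+2/L\le3$.

Some realization of $2^k$ independent copies therefore satisfies (B.2) with $\kappa=3$. Fix one.

**The logger.** Take action 1 on $[0,1]$ until a set fires. If none fires, then $C_\pi=1$.

Otherwise, let $S$ be the first set to fire. Its complement consists of $(w,1]$ and the intervals discarded at steps $i=1,\dots,L+1$. Step $i$ discards at most $2^i$ intervals, of total length at most $2w2^{-i}$.

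The logger now takes action 1 on $(w,1]$ for $\lceil n/4\rceil$ rounds. It then takes action 1 on each interval discarded at step $i$ for

$$\Big\lfloor\frac n{4(L+1)2^i}\Big\rfloor\ge\frac n{8(L+1)2^i}$$

rounds. For large $n$, the total number of rounds is at most $16N+n/2+1\le n$. In the remaining rounds it uses the interval $(w,1]$.

**The coverage.** The exposure on $S$ is at least $N$, and $pn/N=4nw^2/(b^28^L)\le1$. Consequently,

$$C_\pi=\int_0^1\frac{n\,\mathrm dx}{\Lambda_n(x,1)}\le4+\sum_{i=1}^{L+1}2w2^{-i}\cdot8(L+1)2^i+\frac{pn}N\le6.$$

**The risk.** The target has value $1/2$ under $D_0$ and value $1/2+p/2$ under every $D_j$. By Lemma B.3, every estimator satisfies

$$\mathbb E_{P_0}\big|\widehat V-\tfrac12\big|+\mathbb E_{\bar P}\big|\widehat V-\tfrac12-\tfrac p2\big|\ge\frac p2\cdot\frac1{16}.$$

Thus $R_{\rm eval}\ge p/64\ge c\,n^{-1/3}/\log n$. □
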